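# Attaining Equilibria of Singleton Congestion Games with Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

A direct control set is a group of players who, by adopting a target equilibrium, make it a best response for everybody else. Polevoy and Schweichhart compute a smallest such set in singleton congestion games under two assumptions, one of which rules out ties between resources. We ask how hard control becomes when ties are allowed. We consider $n$ players, each of whom may use any resource, and non-decreasing costs.

Even with three cost values, no $n^{1-\epsilon}$-approximation exists unless $\mathrm{P}=\mathrm{NP}$. For strictly increasing costs, assuming $\mathrm{P}\neq\mathrm{NP}$, the best polynomial-time ratio is $(1+o(1))\ln n$ for weighted players and $(\frac12+o(1))\ln n$ for unweighted ones. If the unweighted players also start from an equilibrium, we obtain ratio $2$, which is optimal under the Unique Games Conjecture. Without ties, we solve the weighted problem exactly, dispensing with the second assumption. Finally, order-independent control, which is intractable even to verify in general games, has a $2$-approximation for all non-decreasing costs.

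## 1 Introduction

Suppose that users are spread over servers or parallel roads, and a planner wants them to settle in a different, stable assignment. She can make some users move, and hopes that the resulting congestion will attract each remaining user to the intended place. Polevoy and Schweichhart [1] call a group that achieves this a *direct control set*. They prove that a smallest one is hard to approximate within $n^{1-\epsilon}$ in general games, and then turn to singleton congestion games as a tractable class.

Their algorithm for this class assumes *general position*: in no profile do two different resources attract deviating players. Yet a planner needs ties whenever she wants uncontrolled players to move to several resources at once, since these resources must be equally attractive. Ties also arise as soon as two servers are identical. We therefore ask how well a planner can exploit ties in polynomial time.

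The answer depends on whether a cost value can repeat within one resource or only across resources. It also depends on whether the players are equally expensive to control, and on whether they start from an equilibrium. The table summarises our results. Throughout, every player may use every resource. All the lower bounds assume $\mathrm{P}\ne\mathrm{NP}$, and the bound $2-\epsilon$ also assumes the Unique Games Conjecture.

| Costs | Weights | Start | Achievable ratio | Unachievable ratio |
|---|---|---|---|---|
| non-decreasing, general position | any | any | $1$ | |
| strictly increasing | unit | equilibrium | $2$ | $2-\epsilon$ |
| strictly increasing | unit | any | $\frac12\ln n+O(\ln\ln n)$ | $(\frac12-\epsilon)\ln n$ |
| strictly increasing | any | equilibrium or any | $\ln n+O(\ln\ln n)$ | $(1-\epsilon)\ln n$ |
| non-decreasing | unit | equilibrium or any | $n$ (trivial) | $n^{1-\epsilon}$ |

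Section 2 presents the model and characterises order-independent control, and Section 3 discusses earlier work. Section 4 proves the last row of the table. It then gives two ways around this hardness: an exact algorithm in general position, and a $2$-approximation for the order-independent problem with any non-decreasing costs. Section 5 establishes the three thresholds for strictly increasing costs.

## 2 Model

A **singleton congestion game** has players $N=\{1,\dots,n\}$ and resources $R=\{1,\dots,m\}$, where $m\ge2$. Every player chooses one resource from $R$. If $x$ players choose $r$, each of them pays $c_r(x)$. The functions $c_r$ are non-decreasing and are given as tables of rationals on $\{1,\dots,n\}$. By convention, $c_r(0)=-\infty$ and $c_r(n+1)=+\infty$.

An instance also specifies a starting profile $s$, a pure Nash equilibrium $d$, and non-negative rational weights $w$ on the players. The following notions are from [1].

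**Definition 1.** For $A\subseteq N$, the **intermediate profile** $sd(A)$ has the players of $A$ playing $d$ and the others playing $s$. The players of $A$ are *controlled*, and the others are *free*. A free player $i$ is *content* if $d_i$ is one of her best responses in $sd(A)$.

The set $A$ is a **direct control set (DCS)** if every free player is content. A DCS is **order-independent** if all its supersets are DCSs, so that the free players may follow in any order.

We write $\mathrm{OPT}$ for the minimum weight of a DCS.

### 2.1 Basic Properties

Let $l_r$ be the load of $r$ in $d$, and let $\lambda=\min_r c_r(l_r+1)$. The equilibrium condition for $d$ reads
$$c_r(l_r)\le\lambda\le c_r(l_r+1)\qquad\text{for all } r\in R. \tag{1}$$

A player with $s_i=d_i$ is a **stayer**, and $\sigma_r$ denotes the total weight of the stayers on $r$. Any other player is a **mover**, whom we view as an arc $s_i\to d_i$. Let $\mathrm{in}(r)$ and $\mathrm{out}(r)$ count the movers entering and leaving $r$.

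Given $A$, let $F$ be the set of free movers, and let $\mathrm{in}_F$ and $\mathrm{out}_F$ count only them. A resource $r$ is a **head** if $\mathrm{in}_F(r)>0$ and a **tail** if $\mathrm{out}_F(r)>0$. Its load in $sd(A)$ is
$$x_r=l_r-\mathrm{in}_F(r)+\mathrm{out}_F(r).$$
We call $c_r(x_r+1)$ the **entry cost** of $r$, and the minimum entry cost the **price** of $A$. Since $c_q(x_q)\le c_q(x_q+1)$ for every $q$, the definition of a best response gives the following.

**Observation 1.** Let $A$ have price $\mu$. A free stayer on $q$ is content if and only if $c_q(x_q)\le\mu$. A free mover $q\to r$ is content if and only if $c_r(x_r+1)=\mu\le c_q(x_q)$.

Controlling a stayer changes no load. Thus we can specify a DCS by a set $F$ of content movers, controlling all the other movers and the stayers who are not content. If $F=\emptyset$, the intermediate profile is $d$, the price is $\lambda$, and everybody is content. A single head is almost as simple.

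**Lemma 1.** Suppose that $F$ consists of $k\ge1$ movers, all entering $r$. Then the price is $c_r(l_r-k+1)$, and the free movers and the free stayers on $r$ are content. Every DCS with at most one head is order-independent.

*Proof.* The entry cost of $r$ is $c_r(l_r-k+1)\le\lambda$. Every $q\ne r$ has $x_q\ge l_q$, with strict inequality if $q$ is a tail. By (1), the other entry costs and the costs paid on tails are at least $\lambda$. Observation 1 gives the first claim.

Controlling one more mover does not lower the price and raises no load except that of $r$. Hence the free stayers on the other resources remain content, and the second claim follows by induction. ∎

### 2.2 Order-Independence

With several heads, order-independence can be checked at each resource separately.

**Definition 2.** A set $A$ is **$\mu$-safe at $r$** if both of the following hold.

1. If $r$ is a head, then $c_r$ equals $\mu$ throughout $J_r=[\,l_r-\mathrm{in}_F(r)+1,\ l_r+\mathrm{out}_F(r)\,]$.
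2. If $r$ has a free stayer, then $c_r(l_r+\mathrm{out}_F(r))\le\mu$.

This property is preserved when players are added to $A$.

**Lemma 2.** A set that is $\mu$-safe at every resource is an order-independent DCS. Conversely, an order-independent DCS with at least two heads is $\mu$-safe at every resource, for some value $\mu$ from the cost tables.

*Proof.* For the first claim it suffices to show that a safe set is a DCS, and we may assume $F\neq\emptyset$. For a head $r$ we have $l_r\in J_r$, so $\mu\le\lambda$. Moreover, $x_r+1\in J_r$, and $x_r\in J_r$ if $r$ is also a tail. A resource $q$ that is not a head has $x_q\ge l_q$, strictly if it is a tail. Thus the price is $\mu$, every head has entry cost $\mu$, and every tail costs at least $\mu$. The free movers are therefore content. So are the free stayers, since $x_q\le l_q+\mathrm{out}_F(q)$.

For the converse, we may leave free any subset of $F$, and all the free players must remain content.

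Let $r$ be both a head and a tail. Leave free only $i$ movers entering $r$ and $j$ movers leaving it, where $1\le i\le \mathrm{in}_F(r)$ and $1\le j\le\mathrm{out}_F(r)$. Observation 1 gives $c_r(x+1)\le c_r(x)$ for $x=l_r-i+j$. Varying $i$ and $j$ shows that $c_r$ is constant on $J_r$. This interval contains $l_r$ and $l_r+1$, so the constant is $\lambda$. In particular, for every head $p$, whether a tail or not, $c_p$ is constant on $[l_p,\,l_p+\mathrm{out}_F(p)]$.

Now let $r$ be a head but not a tail, and let $p$ be any other head. Leave free only one mover entering $p$ and $i$ movers entering $r$, where $1\le i\le\mathrm{in}_F(r)$. The two entry costs must agree, so $c_r(l_r-i+1)=c_p(l_p)$. Together, these two cases give condition 1 with a value $\mu$ common to all the heads. Consequently, every non-empty subset of $F$ yields price $\mu$.

Finally, let $q$ have a free stayer. If $q$ is a tail, leaving free only the movers of $F$ that leave $q$ gives condition 2. If $q$ is a head but not a tail, then $c_q(l_q)=\mu$. If it is neither, then $x_q=l_q$, and Observation 1 applies to $A$ itself. ∎

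## 3 Related Work

The closest work is [1], which introduced direct control sets and their order-independent variant. Its $n^{1-\epsilon}$ hardness, and its co-NP-completeness of verifying order-independence, use utilities that evaluate global properties of a graph. For singleton congestion games, it proves the tight bound $\lfloor n-n/m\rfloor$ on the size of a smallest DCS. It also gives an exact algorithm for unit weights, assuming general position and a further inequality on the costs near the target loads. We know of no earlier hardness result or non-trivial approximation ratio for these games with ties.

The conclusion of [1] remarks that direct control in singleton games works in any order. Lemma 1 confirms this in general position. With ties it fails, as the non-monotone example in [1] already shows.

Other ways of steering a game lead to different problems. Como, Durand and Fagnani [2] seed a cascade of best responses in supermodular games. Huang et al. [3] pay the players over several rounds to move between equilibria. Irfan and Ortiz [4] seek players whose actions single out one equilibrium, and Klimm and Matuschke [5] seek ground-set elements whose control can induce any target state.

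Our logarithmic algorithm uses the knapsack-cover inequalities of Carr et al. [6]. Rounding them and repairing the violated constraints is an established method for covering programs; see Kolliopoulos and Young [7] and Chekuri and Quanrud [8]. What we add is the reduction of the non-monotone control problem to covering, and the bound on the repairs that yields the constant $\frac12$. For a start at an equilibrium, we combine half-integrality [9] with the parity argument behind Ore's bound on dominating sets [10].

The lower bounds of Section 5 use the following results.

* For every $\epsilon>0$, it is NP-hard to approximate unweighted Set Cover within $(1-\epsilon)\ln I$, where $I$ is the size of the instance. This is due to Dinur and Steurer [11], building on Feige [12] and Moshkovitz [13]. We measure size by the number of element–set incidences. In these reductions the number of sets is an arbitrarily small power of the number of elements, so the choice of measure is immaterial.
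* Under the Unique Games Conjecture, it is NP-hard to approximate Vertex Cover within $2-\epsilon$, for every $\epsilon>0$ [14]. A recent preprint [15] announces a proof of the conjecture; we keep the assumption explicit.

## 4 Hardness and Ways Around It

We first allow arbitrary non-decreasing costs.

### 4.1 Hardness

The inapproximability known for general games already holds for singleton congestion games.

**Theorem 1.** Unless $\mathrm P=\mathrm{NP}$, a smallest DCS cannot be approximated in polynomial time within $n^{1-\epsilon}$, for any $\epsilon>0$. This holds even if all the costs lie in $\{0,1,2\}$, and $s$ and $d$ are equilibria with the same loads.

*Proof.* Take a 3SAT formula with $a$ variables and $b$ clauses, each clause having three distinct literals. Let $K=3a+3b+2$ and $M=K^{t}$, where $t\ge3/\epsilon$ is a fixed integer and $\epsilon<1$.

Create a resource for each variable $X$, each of the $2a$ literals $L$, and each clause $C$. Add a *corridor* of resources $v_1,\dots,v_M$, and a resource $o$ holding $M$ stayers. The movers are as follows.

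* *Core movers:* one $X\to L$ for each of the two literals of $X$, and one $C\to L$ for each $L\in C$. Let $n_L\ge1$ be the number of those entering $L$.
* $n_L$ movers $L\to v_1$ for each literal, and one mover $X\to v_1$ for each variable.
* Three movers $v_M\to X$ for each variable, and three movers $v_M\to C$ for each clause.
* $K$ movers $v_j\to v_{j+1}$ for each $j<M$, and two movers $v_M\to v_1$.

Every resource has the same load in $s$ and in $d$. Its cost at load $x$ is given by the table.

| Resource | Load in $s$ and $d$ | Cost $0$ | Cost $1$ | Cost $2$ |
|---|---|---|---|---|
| $X$ | $3$ | $x=1$ | $x\ge2$ | |
| $L$ | $n_L$ | | $x\le n_L+1$ | $x\ge n_L+2$ |
| $C$ | $3$ | | $x\le3$ | $x\ge4$ |
| $v_j$ | $K$ | $x\le K-1$ | $x\in\{K,K+1\}$ | $x\ge K+2$ |
| $o$ | $M$ | | all $x$ | |

In both $s$ and $d$, everybody pays $1$ and every entry cost is at least $1$. Hence both are equilibria.

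Suppose that the formula is satisfiable, and control the core movers entering true literals. Then each variable has load $2$, each clause has load at most $2$, each true literal has load $2n_L$, and the other loads are unchanged. The price is $1$. Every free mover pays at least $1$, and her destination has entry cost $1$. The stayers pay $1$. We obtain a DCS of size less than $K$.

Conversely, let $A$ be a DCS with $|A|<M$. Some stayer on $o$ is free, so the price is $1$.

We first show that no mover entering or leaving a corridor resource is controlled. Let $p_j$ count the controlled movers leaving $v_j$, and let $p_0$ count those entering $v_1$. The load of $v_j$ is $K+p_{j-1}-p_j$.

* This load is at least $K-1$, as otherwise the price would be $0$.
* If it equals $K-1$, then $v_j$ costs $0$ and cannot be a tail. So $p_j=K$ and $p_{j-1}=K-1$.
* If it exceeds $K$, then $v_j$ has entry cost $2$ and cannot be a head. So $p_{j-1}=K$.

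Therefore
$$p_{j-1}\le K-2\quad\Longrightarrow\quad p_j=p_{j-1}. \tag{2}$$
Since $|A|<M$, one of $p_1,\dots,p_M$ is zero, and (2) gives $p_M=0$. Both movers $v_M\to v_1$ are thus free, so $p_0\le K-2$. Applying (2) again gives $p_0=p_1=\dots=p_M=0$.

Call $L$ *chosen* if the mover $X\to L$ is controlled. The two literals of $X$ cannot both be chosen, for then the free mover $X\to v_1$ would pay $0$. Every clause $C$ is a head, so its load is at most $2$, and some mover $C\to L$ is controlled. This $L$ has load at least $n_L+1$ and entry cost $2$. Hence $L$ is not a head, and so it is chosen. Making the chosen literals true satisfies the formula.

Finally, $n\le3KM\le K^{t+2}$, so $n^{1-\epsilon}\le K^{t-1}=M/K$. An $n^{1-\epsilon}$-approximation would therefore decide satisfiability. ∎

### 4.2 Dynamic Programming in General Position

A game is in **general position** [1] if, in every profile, at most one resource is a best response for some player who is not using it.

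**Theorem 2.** For any non-decreasing costs, weights and starting profile, a lightest DCS with at most one head can be found in polynomial time. It is a minimum-weight DCS if the game is in general position, or if no two resources share a cost value.

*Proof.* One candidate is the set of all movers. For the others, enumerate the head $r$ and the number $k$ of free movers. By Lemma 1, the price is $\mu=c_r(l_r-k+1)$, and any $k$ movers entering $r$ are content.

If $j$ of them come from $q\neq r$, it is best to free the $j$ heaviest movers $q\to r$. Let $g_q(j)$ be their total weight, reduced by $\sigma_q$ if $c_q(l_q+j)>\mu$. The resulting DCS weighs as much as all the movers together, minus $\sum_q g_q(j_q)$. We maximise this sum subject to $\sum_qj_q=k$ by dynamic programming over the resources and the partial sums.

Under either additional hypothesis, Observation 1 shows that every DCS has at most one head. ∎

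### 4.3 Approximating Order-Independent Control

The other way around Theorem 1 is to demand more of the control set.

**Theorem 3.** For any non-decreasing costs, weights and starting profile, a minimum-weight order-independent DCS can be approximated within factor $2$ in polynomial time.

*Proof.* The set found in Theorem 2 is order-independent by Lemma 1. It is optimal if some optimal order-independent DCS has at most one head.

We also build a candidate for each value $\mu$ in the cost tables. Safety at $r$ depends only on the players incident to $r$, namely those with $s_i=r$ or $d_i=r$. Find a lightest set $A_r$ of these players that is $\mu$-safe at $r$. To do so, enumerate $\mathrm{in}_F(r)$, $\mathrm{out}_F(r)$ and whether the stayers are free, always freeing the heaviest movers. The union $\bigcup_rA_r$ is $\mu$-safe everywhere, so it is an order-independent DCS by Lemma 2.

Suppose that an optimal order-independent DCS $A^*$ has at least two heads, and take $\mu$ from Lemma 2. The players of $A^*$ incident to $r$ form a candidate for $A_r$. Every player is incident to at most two resources, so $\sum_rw(A_r)\le2w(A^*)$. ∎

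## 5 Strictly Increasing Costs

In the corridor of Theorem 1, free players both enter and leave the same resources. This is impossible when the costs strictly increase, which we assume from now on.

Call $r$ **$\mu$-eligible** if $c_r(l_r-k+1)=\mu$ for some $1\le k\le\mathrm{in}(r)$. This $k$ is unique, and we denote it by $k_r(\mu)$. A set $F$ of movers is **$\mu$-admissible** if no resource is both a head and a tail, and every head $r$ is $\mu$-eligible with $\mathrm{in}_F(r)=k_r(\mu)$.

**Lemma 3.** Let the costs be strictly increasing.

1. If a DCS has price $\mu$, then $\mu\le\lambda$ and its set $F$ is $\mu$-admissible. If $\mu=\lambda$, the DCS is order-independent. If $\mu<\lambda$, it contains all the stayers on tails.
2. If $F\ne\emptyset$ is $\mu$-admissible, then the price is $\mu$, and the free movers and the free stayers on heads are content.

*Proof.* In a DCS, a resource that is both a head and a tail would satisfy $c_r(x_r+1)\le c_r(x_r)$, which is impossible. Thus every head has $\mu=c_r(l_r-\mathrm{in}_F(r)+1)\le\lambda$. If there is no head, then $\mu=\lambda$.

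If $\mu=\lambda$, then (1) forces $\mathrm{in}_F(r)=1$ and $c_r(l_r)=\lambda$ at every head. Every other resource has $x_q=l_q+\mathrm{out}_F(q)$. So the set is $\lambda$-safe everywhere, and Lemma 2 applies. If $\mu<\lambda$, the stayers on a tail pay at least $\lambda$ and must be controlled.

For the second part, the heads have entry cost $\mu$, and $\mu\le\lambda$ by (1). All the other entry costs, and the costs paid on tails, are at least $\lambda$. Observation 1 completes the proof. ∎

### 5.1 Reductions

Exact optimisation is hard even for identical servers.

**Proposition 1.** Finding a smallest DCS is NP-hard even if $c_r(x)=x$ for all $r$, and both $s$ and $d$ put three players on every resource.

*Proof.* We reduce from Independent Set in cubic graphs [16]. Given a cubic graph with $\nu$ vertices and independence number $\alpha$, add $p=3\nu$ disjoint copies of $K_{3,3}$. Make each vertex a resource, and each edge a pair of opposite movers.

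By Lemma 3, the DCSs correspond to the sets $F$ in which all the heads receive the same number $k\le3$ of free movers, all coming from non-heads. For $k=3$ the heads are independent, and the largest $|F|$ is $3\alpha+9p$. For $k\le2$, each copy of $K_{3,3}$ has at most $8$ free movers, so $|F|\le2\nu+8p<9p$. Hence $\mathrm{OPT}=n-3\alpha-9p$. ∎

For the approximation bounds, a single tied value suffices. Given the target loads, *mark* a load $1\le j_r\le l_r$ on some of the resources, and put $j_r=n+1$ on the others. Define
$$
c_r(j)=\begin{cases}
0 & \text{if } j=j_r\le l_r,\\
j-j_r+\frac r{m+1} & \text{if } j\le l_r,\ j\ne j_r,\\
n+j+\frac r{m+1} & \text{if } j>l_r.
\end{cases} \tag{3}
$$
These costs are strictly increasing, and adding a common constant would make them positive. Every profile with loads $(l_r)$ is an equilibrium, and $\lambda>0$. Unmarked resources have $c_r(l_r)<0$. The only value shared by two resources is $0$, so a DCS with at least two heads has price $0$.

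**Theorem 4.** Let $\epsilon>0$ and assume $\mathrm P\ne\mathrm{NP}$. For strictly increasing costs, no polynomial-time algorithm approximates a minimum-weight DCS within

1. $(\frac12-\epsilon)\ln n$, even for unit weights;
2. $(1-\epsilon)\ln n$ for general weights, even if $s$ is an equilibrium;
3. $2-\epsilon$, even for unit weights with $s$ an equilibrium, assuming also the Unique Games Conjecture.

*Proof.* *Parts 1 and 2.* Take a Set Cover instance with $I$ incidences and optimum $\tau$, with no empty set and no uncovered element. Let $M=3I$. Create a resource for each element $u$, one for each set $S$, and a hub. For each incidence $u\in S$, create a mover $S\to u$ of weight $1$.

For part 1, put $M$ stayers on each set, and create $g=M$ movers from the hub to each element. All weights are $1$, and $n\le7I^2$.

For part 2, put one stayer of weight $M$ on each set, and create $g=1$ mover of weight $M$ from the hub to each element. Then give every mover a twin of weight $1$ going the opposite way. Now $n\le5I$, and $s$ has the same loads as $d$.

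In both cases use the costs (3), marking the load $l_u-g$ on each element $u$. Thus $k_u(0)=g+1$.

Given an optimal cover, free all the movers from the hub and, for each element, one mover from a set of the cover. This set of movers is $0$-admissible. The stayers on sets outside the cover pay a negative cost and are content. Hence $\mathrm{OPT}\le M\tau+3I=M(\tau+1)$.

Conversely, let $A$ be a DCS. If an element is not a head, then $A$ contains its movers from the hub, of total weight $M$. If there are at least two heads, then the price is $0$. In that case every element that is a head receives a free mover from some set containing it, and $A$ contains the stayers of that set, of total weight $M$.

Take the sets all of whose stayers are controlled, and one set for each element that is not a head. If there is only one head, one more set suffices to complete a cover. This cover has size at most $w(A)/M+1$.

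A $\rho$-approximation therefore gives a cover of size at most $\rho(\tau+1)+1$. In both parts, the assumed ratio satisfies $\rho\le(1-\epsilon)\ln I+O(1)$. Instances with $\tau<4/\epsilon$ can be solved by enumeration. On all other sufficiently large instances we obtain ratio at most $(1-\epsilon/2)\ln I$, contradicting [11].

*Part 3.* By the Nemhauser–Trotter theorem [9], approximating Vertex Cover reduces, with no loss in the ratio, to graphs $(V,E)$ in which the all-$\frac12$ vector is an optimal fractional cover. By König's theorem, the bipartite double cover of such a graph has a perfect matching. So we can find a permutation $\pi$ of $V$ such that every $v$ is adjacent to $\pi(v)$.

Make each vertex a resource, and let $M=|V|^2$. Create $M$ movers $v\to\pi(v)$ for every $v$, and two opposite movers for every edge. The load of $v$ is $M+\deg v$ in both $s$ and $d$. Use the costs (3), marking load $1$ everywhere, so that $k_v(0)=\mathrm{in}(v)$.

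For a vertex cover $C$, the movers entering $V\setminus C$ form a $0$-admissible set. This gives a DCS of size at most $(M+|V|)|C|$.

Conversely, the heads of a DCS $A$ are independent. Indeed, if there are at least two, the price is $0$, so every neighbour of a head is a tail. The non-heads thus form a vertex cover, of size at most $|A|/M$. A $\rho$-approximation therefore approximates Vertex Cover within $\rho(1+1/|V|)$, and [14] applies. ∎

### 5.2 Starting from an Arbitrary Profile

We now match the two logarithmic bounds. Once the price is fixed, choosing the tails is a covering problem.

**Theorem 5.** For strictly increasing costs and any starting profile, a minimum-weight DCS can be approximated in deterministic polynomial time within $\ln n+\ln\ln n+O(1)$. For unit weights, the ratio is $\frac12\ln n+\ln\ln n+O(1)$.

*Proof.* Assume $n\ge3$, and let $A^*$ be optimal. If its price is $\lambda$, then Lemma 3 and Theorem 3 give a $2$-approximation. We also compute a DCS for each value $\mu<\lambda$ in the cost tables, and return the lightest set found. It remains to describe this computation and to analyse it when $\mu$ is the price of $A^*$.

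*Step 1: the covering problem.* Let $E$ be the set of $\mu$-eligible resources, and let $b_r=\mathrm{in}(r)-k_r(\mu)$ for $r\in E$. Define the following weights.

* $W_r$ is the weight of all the players with $d_i=r$.
* $P_r$ is the weight of the movers entering $r$, plus $\sigma_r$ if $c_r(l_r)>\mu$. Thus $P_r\le W_r$.
* $O_r$ is the weight of the movers leaving $r$.
* $\beta_r$, for $r\in E$, is the weight of the $b_r$ lightest movers entering $r$.

For $T\subseteq R$, write $W(T)=\sum_{q\in T}W_q$. Say that $T$ **serves** $r$ if $r\in E$ and at most $b_r$ of the movers entering $r$ start outside $T$. Let
$$\Phi(T)=W(T)+\sum_{r\notin T,\ r\text{ not served by }T}P_r .$$

Let $T^*$ be the set of tails of $A^*$. By Lemma 3, $T^*$ serves every head of $A^*$. Among the players with destination $r$, the set $A^*$ contains weight $W_r$ if $r$ is a tail, and at least $P_r$ if $r$ is neither a head nor a tail. It also contains at least $b_r$ movers entering each $r\in E$, and every mover leaving a non-tail. Therefore
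$$W(T^*)+\sum_{r\text{ neither head nor tail}}P_r\le\mathrm{OPT},\qquad\sum_{r\in E}\beta_r\le\mathrm{OPT},\qquad\sum_{q\notin T^*}O_q\le\mathrm{OPT}. \tag{4}$$

We claim that any $T\subseteq R$ yields a DCS of weight at most $\Phi(T)+3\,\mathrm{OPT}$. Let $T'$ consist of $T$ and all $q$ with $W_q\le O_q$. For every $r\notin T'$ served by $T'$, free the $k_r(\mu)$ heaviest movers entering $r$ from $T'$. These movers form a $\mu$-admissible set, so they define a DCS.

At such a head $r$ we control the movers coming from outside $T'$, say $j\le b_r$ of them, and the $b_r-j$ lightest movers coming from $T'$. The latter weigh at most $\beta_r$, because at least $b_r-j$ of the $b_r$ lightest movers entering $r$ come from $T'$. Summing over destinations, the DCS weighs at most
$$\Phi(T')+\sum_{q\notin T'}O_q+\sum_{r\in E}\beta_r\ \le\ \Phi(T)+\sum_q\min\{W_q,O_q\}+\sum_{r\in E}\beta_r .$$
By (4), the last two sums are at most $2\,\mathrm{OPT}$ and $\mathrm{OPT}$, respectively. This proves the claim.

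*Step 2: the relaxation.* Let $a_{qr}$ count the movers $q\to r$. For $r\in E$ and $Q\subseteq R$, put $e_r(Q)=\sum_{q\in Q}a_{qr}-b_r$. Minimise $\sum_r(W_ry_r+P_rz_r)$ over $y,z\in[0,1]^R$, subject to $y_r+z_r\ge1$ for $r\notin E$, and to
$$y_r+z_r+\sum_{q\in Q}\min\Big\{1,\frac{a_{qr}}{e_r(Q)}\Big\}\,y_q\ge1\qquad\text{for } r\in E \text{ and } e_r(Q)>0. \tag{5}$$

Let $y$ indicate $T^*$, and let $z$ indicate the resources that are neither heads nor tails of $A^*$. This solution is feasible: for a head $r$, at least $e_r(Q)$ of the movers from $Q$ to $r$ start in $T^*$. By (4), the optimum of the program is at most $\mathrm{OPT}$.

For fixed $r$ and a fixed value of $e_r(Q)$, finding the most violated constraint (5) is a knapsack problem with integer sizes summing to at most $n$. Hence the ellipsoid method finds an optimal $(y,z)$ in polynomial time.

*Step 3: the cost of repairs.* For $r\in E$, let
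$$\rho_r=\min\big\{P_r,\ \min\{W(T):T\text{ serves }r\}\big\}.$$
This too is computed by a knapsack with small sizes. We have $\rho_r\le\mathrm{OPT}$, since either $T^*$ serves $r$, or $r$ is not a head of $A^*$ and $P_r\le\mathrm{OPT}$.

Let $E^+=\{r\in E:b_r\ge1\}$. Put $\kappa=n$ for general weights and $\kappa=\sqrt n$ for unit weights. Then
$$\sum_{r\in E^+}\rho_r\le\kappa\cdot\mathrm{OPT}. \tag{6}$$
For general weights, this follows from $|E^+|\le n$. For unit weights, (4) gives $|E^+|\le\mathrm{OPT}$, and also $\sum_rP_r\le n$. So the sum is at most $\min\{\mathrm{OPT}^2,n\}\le\sqrt n\cdot\mathrm{OPT}$.

*Step 4: rounding.* Let $t=\lceil\ln\kappa+\ln\ln n\rceil+3$. Put each $q$ in $T$ independently with probability $\min\{1,ty_q\}$. All the resources outside $Q=\{q:y_q<1/t\}$ belong to $T$.

Consider a resource $r$ with $y_r,z_r<1/t$; it lies in $E$. If $b_r=0$, then (5) for singletons gives $y_q>1-2/t\ge1/t$ whenever $a_{qr}>0$. So $r$ is certainly served. It is also certainly served if $e_r(Q)\le0$.

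Otherwise, $r$ is served whenever
$$X=\sum_{q\in Q\cap T}\min\{1,a_{qr}/e_r(Q)\}$$
is at least $1$. By (5), $X$ is a sum of independent $[0,1]$-valued variables with $\mathbb EX\ge t-2$. Taking $\theta=\ln(t-2)$,
$$\Pr[X<1]\le e^{\theta}\,\mathbb E e^{-\theta X}\le e^{\theta}\exp\big(-(t-2)(1-e^{-\theta})\big)\le t\,e^{3-t}.$$

Let $U\subseteq E^+$ be the set of unserved resources with $y_r,z_r<1/t$, and let
$$Z=W(T)+\sum_{r:\,z_r\ge1/t}P_r+\sum_{r\in U}\rho_r .$$
By Step 2 and (6),
$$\mathbb EZ\le(t+te^{3-t}\kappa)\,\mathrm{OPT}\le(t+t/\ln n)\,\mathrm{OPT}.$$

Given some of the random choices, the probability that $r$ is served can be computed exactly by convolution, since the $a_{qr}$ sum to at most $n$. The method of conditional expectations therefore finds a set $T$ with $Z\le\mathbb EZ$.

For each $r\in U$ with $\rho_r<P_r$, add to $T$ a lightest set serving $r$. The enlarged set has $\Phi\le Z$. Step 1 turns it into a DCS of weight at most $(t+t/\ln n+3)\,\mathrm{OPT}$, as required. ∎

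### 5.3 Starting from an Equilibrium

Between two equilibria, each resource loses almost as many players as it gains. All the movers leaving a head are controlled, so they nearly pay for the free movers entering it. The shortfall is at most one per head, and the next algorithm recovers it at price $\lambda$.

**Theorem 6.** Suppose that the costs are strictly increasing, the weights are unit, and $s$ is an equilibrium. Then a DCS of size at most $2\,\mathrm{OPT}$ can be found in polynomial time. Moreover, the set found is order-independent.

*Proof.* If an optimal DCS has price $\lambda$, then Lemma 3 and Theorem 3 suffice. We construct a second order-independent DCS that suffices otherwise, and return the smaller of the two.

Let $l'_r$ be the load of $r$ in $s$, and let $G=\{r:l_r>l'_r\}$. For $r\in G$, choose $q$ with $l'_q>l_q$. As $s$ and $d$ are equilibria,
$$c_r(l'_r+1)\le c_r(l_r)\le\lambda\le c_q(l_q+1)\le c_q(l'_q)\le c_r(l'_r+1).$$
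Equality holds throughout, so $l_r=l'_r+1$. Thus
$$c_r(l_r)=\lambda\ \text{ and }\ \mathrm{in}(r)=\mathrm{out}(r)+1\quad\text{for } r\in G, \tag{7}$$
while $\mathrm{in}(r)\le\mathrm{out}(r)$ for $r\notin G$.

Consider the following program in $h\in[0,1]^G$ and $y\in[0,1]^R$:
$$
\begin{aligned}
\text{maximise}\quad&\sum_{r\in G}h_r-2\sum_{q\in R}\sigma_qy_q\\
\text{subject to}\quad&h_r\le y_q&&\text{for each mover } q\to r\text{ with } r\in G,\\
&h_q+h_r\le1&&\text{for each mover } q\to r\text{ with } q,r\in G.
\end{aligned}
$$
In the variables $h_r$ and $1-y_q$, this is a fractional independent set program. It therefore has an optimal solution with values in $\{0,\frac12,1\}$, computable in polynomial time [9]. Fix such a solution. Let $\Gamma$ be its value, and let $M$ be the number of movers.

*A control set of size at most $M-\Gamma$.* Let $V_1=\{r:h_r=1\}$ and $V_{1/2}=\{r:h_r=\frac12\}$. Every resource of $V_{1/2}$ can be reached along movers from $R\setminus V_{1/2}$. Indeed, no mover enters the set of unreachable resources from outside. Its total in-degree is thus at most its total out-degree, and by (7) it is empty.

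Split $V_{1/2}$ by the parity of the distance from $R\setminus V_{1/2}$. Let $B$ consist of the larger class together with $V_1$, so that $|B|\ge\sum_rh_r$.

Every $r\in B$ is entered by a mover from outside $B$. For $r\in V_1$, an entering mover exists by (7), and the constraints keep her origin outside $V_1\cup V_{1/2}$. For $r\in B\cap V_{1/2}$, take the last mover on a shortest path from $R\setminus V_{1/2}$. Her origin is not in the same parity class, and by the constraints it is not in $V_1$.

Free one such mover for each $r\in B$. Control the other movers and the stayers on tails. By (1) and (7), this set is $\lambda$-safe everywhere, so it is an order-independent DCS. Every tail $q$ has $y_q\ge\frac12$, so the size of the set is at most
$$M-|B|+2\sum_q\sigma_qy_q\le M-\Gamma.$$

*Comparison with the optimum.* Let $A^*$ be optimal, with price below $\lambda$ and free movers $F$. Let $H$ consist of its heads in $G$ all of whose entering movers are free.

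By (7), we have $\mathrm{in}_F(r)=\mathrm{out}(r)+1$ for $r\in H$, and $\mathrm{in}_F(r)\le\mathrm{out}(r)$ for every other head. All the movers leaving heads are controlled. Summing over the heads gives $|F|\le(M-|F|)+|H|$, that is,
$$M-|H|\le2(M-|F|).$$

Let $Y$ be the set of origins of the movers entering $H$. These resources are tails. Hence $Y\cap H=\emptyset$, and by Lemma 3 their stayers are controlled. The indicators of $H$ and $Y$ are feasible for the program, so
$$M-\Gamma\ \le\ M-|H|+2\sum_{q\in Y}\sigma_q\ \le\ 2\Big(M-|F|+\sum_{q\in Y}\sigma_q\Big)\ \le\ 2\,\mathrm{OPT}.\qquad∎$$

## 6 Conclusions and Future Work

In singleton congestion games with common resources and non-decreasing costs, ties determine the difficulty of direct control. Without them, the problem is polynomial. With ties only across resources, the approximation threshold is $2$, $\frac12\ln n$ or $\ln n$, depending on the weights and the starting profile, under the assumptions of Theorem 4. Ties within a resource bring back the $n^{1-\epsilon}$ hardness of general games. Requiring order-independence restores a constant ratio in all these cases.

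We do not know whether the factor $2$ in Theorem 3 is optimal, since the control sets in our Vertex Cover reduction are not order-independent. The best ratio for identical resources is also open, as Proposition 1 only excludes exact algorithms. Finally, if each player has her own set of allowed resources, there is no common price, and it would be interesting to learn which of the thresholds survive.
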